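# The signal threshold for strong selection consistency of pseudo-likelihood Bayesian vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-and-slab priors and an equation-wise pseudo-likelihood give a closed-form posterior on the graphs of a $p$-dimensional vector autoregression (VAR) with $d$ lags. Ghosh, Khare and Michailidis (2021) proved that it concentrates on the true graph of a stable process if the smallest nonzero coefficient $s$ satisfies $ns^2\gg \mathcal B_n^2k\log(dp)+\log n$. Here $k$ is the number of active coefficients per equation and $\mathcal B_n$ measures closeness to instability.

We find the order of the signal that this posterior needs. For processes with polynomially bounded variances and autocorrelation time $L\le n/(6k)$, the condition $ns^2\gtrsim\log(ndp)+Lk^2/n$ suffices. With no restriction on $L$, and so with unit or mildly explosive roots, the last term becomes $k\log n$. For $p\ge n$ we prove that neither condition can be weakened by more than a constant, whatever prior is placed on the model size. The second term is caused by feedback from the errors to later regressors, and it makes the posterior fail for some stable, well-conditioned processes once $k\gg n^{2/3}$.

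Finally, for uniformly stable processes, we construct an interleaved pseudo-likelihood that removes this term. It is consistent at the information-theoretic order $ns^2\gtrsim\log(ndp)$ for nearly linear $k$.

*Key words and phrases.* Bayesian variable selection, vector autoregression, feedback bias, minimum signal strength, unit roots.

## 1. Introduction

A basic question about a large collection of economic or biological time series is which lagged variables drive which series. In a VAR the answer is the zero pattern of the transition matrices. Penalized estimation of stable high-dimensional VARs has been studied by Basu and Michailidis (2015), Kock and Callot (2015), Zhu (2020) and Cubadda, Margaritella and Prifti (2026), among others. Without stability, consistent selection is known for information criteria in fixed dimension (Pötscher (1989)) and for one unit-root autoregression with many predictors (Huang, Ing and Tsay (2025)).

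A Bayesian procedure has *strong selection consistency* if the posterior probability of the true model tends to one. In regression with an exogenous design this property is well understood (Narisetty and He (2014), Castillo, Schmidt-Hieber and van der Vaart (2015), Yang, Wainwright and Jordan (2016)). For suitable designs, coefficients of order $\sqrt{\log p/n}$ are enough, and no method can do with less (Wainwright (2009)). For VARs, Ghosh, Khare and Michailidis (2019) treat posterior estimation with $p=o(n)$. Williams, Xie and Hannig (2019) treat fiducial graph selection with $p$ small relative to $n$, and Heaps et al. (2026) construct sparse priors on the stable region. As far as we know, the strongest result on posterior selection with $p\gg n$ is still Theorem 4.1 of Ghosh, Khare and Michailidis (2021), henceforth GKM.

To describe it, let the data $\mathcal Y=(X^{1-d},\dots,X^n)$ in $\mathbb R^p$, $p\ge2$, satisfy

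$$X^t=\sum_{l=1}^d\mathbf A_lX^{t-l}+\varepsilon^t,\qquad \varepsilon^t\overset{\text{i.i.d.}}{\sim}\mathcal N_p(0,\boldsymbol\Sigma),\quad \boldsymbol\Sigma\succ0,\quad 1\le t\le n. \tag{1}$$

Let $\mathbf X$ be the $n\times dp$ matrix with rows $Z^t=(X^{t-1},\dots,X^{t-d})$. The $i$th coordinate of (1) is the regression

$$y_i=\mathbf X\phi_i+\xi_i,\qquad 1\le i\le p. \tag{2}$$

The supports $S_i$ of the $\phi_i$ form the true *activity graph* $\mathcal G_0=(S_1,\dots,S_p)$. Let $k\ge1$ be an upper bound for all $|S_i|$, and let $s$ be a lower bound for the absolute values of the nonzero coefficients.

GKM consider a stable stationary process. They assume that the eigenvalues of $\boldsymbol\Sigma$ are bounded above and below, and that $\operatorname{Cov}(Z^t)$ has its eigenvalues bounded below and its sparse eigenvalues bounded above. With a stability measure $\mathcal B_n$, recalled in Section 2, and a prior inclusion probability $q_1$, they require

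$$\mathcal B_n^2k\log dp=o(n),\qquad \log(1/q_1)\asymp\mathcal B_n^2k\log dp,\qquad ns^2\gg\mathcal B_n^2k\log dp+\log n. \tag{3}$$

Thus sparsity and persistence both multiply $\log dp$. The eigenvalue bounds keep $\|\phi_i\|$ bounded, so (3) also confines the number of active coefficients per equation to $o(\sqrt{n/\log dp})$.

We show that, for the same pseudo-likelihood and the same family of priors, the cost of temporal dependence is additive. For variances of polynomial size, Theorem 4.1 requires only

$$ns^2\gtrsim\log(ndp)+\begin{cases}Lk^2/n,&6Lk\le n,\\ k\log n,&\text{otherwise},\end{cases} \tag{4}$$

where $L$ is an autocorrelation time. Stability is not assumed. Under the conditions of GKM the second term tends to zero, and the prior needs no knowledge of $k$ or $\mathcal B_n$. Theorem 4.3 shows that neither line of (4) can be improved. Theorem 5.1 shows that, for uniformly stable processes, the second term is a defect of the procedure that a different pseudo-likelihood avoids.

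The source of the second term is known in estimation. Least squares is biased when errors feed into later regressors (Stambaugh (1999)). Mikusheva and Sølvsten (2023) express this bias through off-diagonal traces of the projection matrix and show that it grows with the number and autocorrelation of the regressors. Our first lower bound builds on their mechanism. Our second uses the inconsistency of least squares under repeated explosive roots (Nielsen (2008), Phillips and Magdalinos (2013)). We realize these effects inside sparse VARs and prove that they account, up to constants, for the whole worst-case cost of dependence in selection.

Section 2 introduces the measures of dependence and Section 3 recalls the Bayesian model. Section 4 contains the upper and lower bounds, and Section 5 the interleaved procedure. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for Euclidean and spectral norms, and $\mathbf P_{\mathbf W}$ for the projection onto the column space of $\mathbf W$. The matrix $\mathbf X_m$ consists of the columns of $\mathbf X$ indexed by $m$, and $\mathbf P_m=\mathbf P_{\mathbf X_m}$. The letters $c,C$ denote positive universal constants that may change between lines. Other quantities may depend on $n$ unless called fixed. Inequalities in asymptotic arguments are asserted for large $n$, and "w.h.p." means with probability tending to one.

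## 2. Model formulation

### 2.1. Preliminaries: Persistence and excitation of VAR models

We assume that $n>d$ and that $(X^{1-d},\dots,X^0)$ is centered Gaussian, possibly degenerate, and independent of the errors. This includes stationary and zero starting values. Put $\mathbf C_X=\mathbb E\,\mathbf X'\mathbf X/n$ and

$$\Lambda=1\vee\max_j(\mathbf C_X)_{jj},\qquad L=\sup_{v\ne0}\frac{\|\operatorname{Cov}(\mathbf Xv)\|}{v'\mathbf C_Xv}.$$

We call $L$ the *persistence*. It always lies in $[1,n]$. For a stationary scalar AR(1) process with coefficient $\rho$, it has order $\min\{n,(1-|\rho|)^{-1}\}$.

Let $\tilde{\mathbf A}$ be the companion matrix of (1). Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme squared singular values of $\mathbf I-z\tilde{\mathbf A}$ over $|z|=1$. The measure used by GKM is $\mathcal B_n=4\pi\|\boldsymbol\Sigma\|(1+\mu_{\max})/\mu_{\min}$. The norm of a Toeplitz covariance matrix is at most $2\pi$ times the supremum of the spectral density. Hence, for a stable stationary process,

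$$L\le\frac{\|\boldsymbol\Sigma\|}{\mu_{\min}\lambda_{\min}(\mathbf C_X)}\le\frac{\mathcal B_n}{\lambda_{\min}(\mathbf C_X)}. \tag{5}$$

Following the small-ball approach of Simchowitz et al. (2018), we call the process *$(\kappa,\omega)$-excited* if

$$\mathbb P(\|\mathbf Xv\|^2\le n\kappa)\le e^{-n/\omega}\quad\text{for every unit vector }v.$$

**PROPOSITION 2.1.** *Let $\mu=\max_{|z|=1}\|\mathbf I-\sum_l\mathbf A_lz^l\|^2$. Whatever its roots, the process (1) is $(\kappa,\omega)$-excited with*

(a) *$\kappa=\lambda_{\min}(\boldsymbol\Sigma)/8$ and $\omega=8$, if $d=1$;*

(b) *$\kappa=\lambda_{\min}(\boldsymbol\Sigma)/(4\mu)$ and $\omega=32d$, if $n\ge2d$;*

(c) *$\kappa=\lambda_{\min}(\mathbf C_X)/2$ and $\omega=16L$.*

## 3. The pseudo-likelihood based Bayesian VAR model

A candidate graph is a list $\mathcal G=(m_1,\dots,m_p)$ of subsets of $\{1,\dots,dp\}$. The pseudo-likelihood of GKM ignores the correlation between equations, and equals

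$$\prod_{i=1}^p(2\pi\sigma_i^2)^{-n/2}\exp\Big(-\frac{\|y_i-\mathbf X_{m_i}\theta_i\|^2}{2\sigma_i^2}\Big).$$

Their prior is independent over $i$, with

$$\begin{aligned}
&\theta_i\mid m_i,\sigma_i^2\sim\mathcal N(0,\tau^2\sigma_i^2\mathbf I),\qquad \sigma_i^2\sim\text{Inv. Gamma}(\alpha,\beta/2),\\
&\pi(m)\propto q_1^{|m|}(1-q_1)^{dp-|m|}1_{\{|m|<M\}}+q_2^{|m|}(1-q_2)^{dp-|m|}1_{\{|m|\ge M\}}.
\end{aligned} \tag{6}$$

We keep $\tau,\alpha,\beta>0$ fixed and write $\lambda=\log\{(1-q_1)/q_1\}$ for the penalty per edge. Integrating out $\theta_i$ and $\sigma_i^2$ gives

$$\pi_{\rm pseudo}(\mathcal G\mid\mathcal Y)\propto\prod_{i=1}^p\pi(m_i)\,D_{m_i}^{-1/2}\,(R_{i,m_i}+\beta)^{-(n/2+\alpha)}, \tag{7}$$

where

$$D_m=\det(\mathbf I+\tau^2\mathbf X_m'\mathbf X_m),\qquad R_{i,m}=\min_\theta\big\{\|y_i-\mathbf X_m\theta\|^2+\|\theta\|^2/\tau^2\big\}.$$

This is formula (15) of GKM in different notation.

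## 4. Theoretical results

Put $h=\log(n\Lambda)$ and $\ell=\log(dp)+h$, and define the *feedback cost*

$$\Delta=\begin{cases}Lk^2/n,&6Lk\le n,\\ kh,&6Lk>n.\end{cases}$$

Below, $C_0$ is a sufficiently large universal constant.

**ASSUMPTION B1** (Excitation). The process is $(\kappa,\omega)$-excited with $\kappa>0$ fixed, $\omega\ge1$ and $\omega k\ell=o(n)$.

**ASSUMPTION B2** (Scale). There are fixed positive $\underline\sigma,\bar\sigma,\bar\phi$ with $\underline\sigma^2\le\boldsymbol\Sigma_{ii}\le\bar\sigma^2$ and $\|\phi_i\|\le\bar\phi$ for all $i$.

**ASSUMPTION B3** (Edge penalty). $C_0(\ell+\Delta)\le\lambda\le n/(300k)$, $\ 0\le q_2\le q_1$ and $k<M\le\infty$.

**ASSUMPTION B4** (Minimum signal strength). $\kappa ns^2\ge48\bar\sigma^2\lambda$.

We compare these with the assumptions of GKM.

- Assumption B1 does not require stability. For $d=1$ and $\lambda_{\min}(\boldsymbol\Sigma)$ bounded below, it holds whenever $k\log(np\Lambda)=o(n)$.
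- Assumption B2 follows from their eigenvalue bounds. The variances of the series may now diverge, and they enter only through $\log\Lambda$.
- Assumption B3 permits independent Bernoulli edges with no cutoff on the model size. When $\Delta\le\ell$, a penalty of order $\ell$ is enough.
- With the smallest admissible $\lambda$ and polynomial $\Lambda$, Assumption B4 is (4).

**THEOREM 4.1** (Strong selection consistency). *For the model (1) and the prior (6), under Assumptions B1–B4,*

$$\pi_{\rm pseudo}(\mathcal G_0\mid\mathcal Y)\ge1-\frac1{ndp}\qquad\text{w.h.p.}$$

The theorem covers every process treated by GKM, with a prior free of unknown quantities.

**COROLLARY 4.2.** *Suppose that a stable stationary VAR with a nonempty graph satisfies the eigenvalue bounds of GKM and the first and third conditions in (3). Then the conclusion of Theorem 4.1 holds with $q_1=q_2=(ndp)^{-4C_0}$.*

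It also covers integrated and cointegrated processes. Suppose that $d$ is fixed, $\mu$ is bounded and the eigenvalues of $\boldsymbol\Sigma$ are bounded above and below. Let the process start at zero, with $\max_{t\le n}\|\tilde{\mathbf A}^t\|$ polynomial in $n$. Then $h=O(\log n)$. If $k\log p+k^2\log n=o(n)$, a penalty of order $\log p+k\log n$ gives consistency as soon as $ns^2\gtrsim\log p+k\log n$.

We turn to necessity. Let $\Theta(d,k,s,\bar L)$ be the class of processes (1) with sparsity at most $k$, minimum signal at least $s$, and

$$\boldsymbol\Sigma=\mathbf I,\qquad \mu\le16,\qquad \Lambda\le n^3,\qquad L\le\bar L.$$

On this class the pseudo-likelihood is the correct conditional likelihood. Call a prior on graphs *size-based* if its mass depends on $\mathcal G$ only through $(|m_1|,\dots,|m_p|)$. It may be chosen using $k,s,\bar L$ and the data. This includes every graph prior in (6), as well as hierarchical and empirical Bayes choices of $q_1$. The priors on $\theta_i$ and $\sigma_i^2$ remain those of (6).

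**THEOREM 4.3** (Necessity). *There are universal constants $c_0,L_0>0$ with the following property. Let $p\ge n$, $k\log p=o(n)$ and $ks^2\le1$, and take any sequence of size-based priors.*

(a) *If $\bar L\ge L_0$ and*
$$ns^2\le c_0\big(\log p+\min\{\bar Lk^2/n,\ k\}\big),$$
*then $\pi_{\rm pseudo}(\mathcal G_0\mid\mathcal Y)\to0$ in probability along some sequence of stable stationary processes in $\Theta(1,k,s,\bar L)$.*

(b) *If $k\to\infty$ and $ns^2\le c_0k\log n$, the same holds along some sequence of processes in $\Theta(d,k,s,n)$ with $d=\lfloor k/2\rfloor-1$.*

The normalization $ks^2\le1$ reflects the bound on $\|\phi_i\|$. The two theorems together locate the threshold.

**COROLLARY 4.4** (Signal threshold). *Let $p\ge n$, $k\log p=o(n)$, $ks^2\le1$ and $L_0\le\bar L\le n/(6k)$, and put*

$$s_*^2=\frac{\log p}{n}+\frac{\bar Lk^2}{n^2}.$$

*If $s\ge Cs_*$, some prior (6) is strongly selection consistent uniformly over $\Theta(1,k,s,\bar L)$. If $s\le cs_*$, no size-based prior is.*

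For fixed $\bar L$, the threshold leaves the regression value $\sqrt{\log p/n}$ at $k\asymp\sqrt{n\log p}$. When $k\gg n^{2/3}$, even $s=k^{-1/2}$ is too small. The examples that produce the feedback term also defeat best subset selection with known model size.

**REMARK 4.5.** When $k^2\log p=o(n)$, Theorem 4.1 applies to the class in Theorem 4.3(b), so the second line of (4) is sharp as a bound that does not involve $L$. That example has a growing lag order and mildly explosive roots. For fixed $d$ and $6Lk>n$, our upper and lower feedback terms are $k\log n$ and $k$, and we do not close this gap. Constants have not been optimized.

The proof of Theorem 4.1 treats large and small models separately. For large models we bound the marginal likelihood of the true model from below and those of its competitors in expectation, as in Castillo, Schmidt-Hieber and van der Vaart (2015). Each equation's likelihood ratio is a martingale, so no eigenvalue condition on large submatrices is needed. For small models, the main step is Lemma A.4. It shows that adding $u$ regressors to at most $3k$ others removes at most $C(u+x+\Delta)$ from the standardized noise sum of squares, except with probability $4e^{-x}$. For Theorem 4.3 we construct a series that accumulates the past errors of one equation and displaces a true regressor from it.

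## 5. Extension to an interleaved pseudo-likelihood

Feedback matters because one coefficient vector is fitted at neighboring time points. Keeping only every $g$th transition would separate these points, as in classical blocking arguments (Yu (1994)), but would discard most of the signal. Instead we keep all transitions and give each residue class modulo $g$ its own coefficients, with a common graph. Evidence is then pooled across classes, as in multitask regression (Lounici et al. (2011)).

Let $I_1,\dots,I_g$ be the residue classes in $\{1,\dots,n\}$. Replace each column of $\mathbf X_m$ by $g$ columns, the $r$th of which has its entries outside $I_r$ set to zero. Call the resulting matrix $\mathbb X_m$. Define $\pi_{\rm int}(\mathcal G\mid\mathcal Y)$ by (7), with $\mathbb X_m$ in place of $\mathbf X_m$ and with

$$\pi(m)\propto\big\{e^{-\lambda}(\tau^2n/g)^{g/2}\big\}^{|m|}1_{\{|m|<M\}}. \tag{8}$$

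The second factor in braces offsets the effect of the extra coefficients on $D_m$. The working model is a periodic VAR, while the data still follow (1).

**THEOREM 5.1** (Selection without feedback cost). *Let the process be stable and stationary. Suppose that $\mu_{\min}\ge\mu_0$ and that the eigenvalues of $\mathbf C_X$ and $\boldsymbol\Sigma$ lie in $[\kappa,\bar\kappa]$, for fixed positive $\mu_0,\kappa,\bar\kappa$. There are constants $K_1,K_2,K_3$, depending only on these three numbers and on $\tau$, such that if*

$$g=\lceil K_1\log n\rceil,\qquad \lambda=K_2\log(ndp),\qquad k<M=o\Big(\frac{n}{\log^2n\,\log(ndp)}\Big)$$

*and $ns^2\ge K_3\log(ndp)$, then $\pi_{\rm int}(\mathcal G_0\mid\mathcal Y)\ge1-1/(ndp)$ w.h.p.*

For $p\ge n$ this signal order is optimal among all procedures, by the first step in the proof of Theorem 4.3(a). The theorem also applies to the feedback examples in that proof when $\bar L$ is fixed. On those examples, with $s=k^{-1/2}$ and $n^{2/3}\ll k\ll n/(\log^2n\log p)$, the true graph receives probability tending to zero under $\pi_{\rm pseudo}$ and to one under $\pi_{\rm int}$.

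## Appendix: Proofs

Let $\mathcal F_t$ be generated by the observations up to time $t$. A matrix is *predictable* if its $t$th row is $\mathcal F_{t-1}$-measurable. When one equation is under discussion we drop the index $i$, and write $\sigma_0^2=\boldsymbol\Sigma_{ii}$ and $\zeta=\xi/\sigma_0$. Then $\zeta_t$ is standard normal given $\mathcal F_{t-1}$.

We use two standard facts. First, let $Q=\sum_aw_a\chi_a^2$, with independent $\chi^2_1$ variables and $0\le w_a\le\bar w$. By Laurent and Massart (2000, Lemma 1), each of the events

$$Q\le\mathbb EQ-2\sqrt{x\bar w\,\mathbb EQ},\qquad Q\ge\mathbb EQ+2\sqrt{x\bar w\,\mathbb EQ}+2x\bar w \tag{9}$$

has probability at most $e^{-x}$. In particular, $\mathbb P(Q\le\mathbb EQ/2)\le e^{-\mathbb EQ/(16\bar w)}$.

Second, for $\epsilon\le1$ the unit sphere of $\mathbb R^K$ has an $\epsilon$-net with at most $(3/\epsilon)^K$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net (Vershynin (2012), Lemmas 5.2 and 5.4).

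The first lemma is the method of mixtures of de la Peña, Klass and Lai (2004) and Abbasi-Yadkori, Pál and Szepesvári (2011).

**LEMMA A.1.** *For a predictable $n\times u$ matrix $\mathbf W$, numbers $0<a\le b$ and $x\ge0$,*

$$\mathbb P\big(a\mathbf I\preceq\mathbf W'\mathbf W\preceq b\mathbf I,\ \ \|\mathbf P_{\mathbf W}\zeta\|^2>2u\log(1+b/a)+4x\big)\le e^{-x}.$$

*Proof.* Successive conditioning gives $\mathbb E\exp(\theta'\mathbf W'\zeta-\|\mathbf W\theta\|^2/2)=1$. Averaging over $\theta\sim\mathcal N(0,\mathbf I/a)$ shows that

$$\det(\mathbf I+\mathbf W'\mathbf W/a)^{-1/2}\exp\{\zeta'\mathbf W(a\mathbf I+\mathbf W'\mathbf W)^{-1}\mathbf W'\zeta/2\}$$

has mean one. Apply Markov's inequality, and note that $(\mathbf W'\mathbf W)^{-1}\preceq2(a\mathbf I+\mathbf W'\mathbf W)^{-1}$ on the event in question. □

**LEMMA A.2.** *Let $\mathbf W$ be a centered Gaussian matrix with $n$ rows and at most $K$ columns. Suppose that $\operatorname{Cov}(\mathbf Wv)$ has trace $n$ and norm at most $L$ for every unit $v$. For $x\ge0$, put $\eta=L(K+x)/n$.*

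(a) *With probability at least $1-2e^{-x}$, $\|\mathbf W'\mathbf W/n-\mathbf I\|\le C(\sqrt\eta+\eta)$.*

(b) *If $2LK\le n$, then with probability at least $1-3e^{-x}$ the eigenvalues of $\mathbf W'\mathbf W/n$ lie in $[e^{-C(1+\eta)},C(1+\eta)]$.*

*Proof.* For (a), apply (9) at level $x+K\log12$ on a $1/4$-net.

For (b), the event in (a) gives $\|\mathbf W\|\le B\sqrt n$, where $B^2=C(1+\eta)\ge1$. By concavity of the logarithm, for unit $v$ and $\theta>0$,

$$\mathbb Ee^{-\theta\|\mathbf Wv\|^2/2}\le(1+\theta L)^{-n/(2L)}.$$

Taking $\theta=1/(4\epsilon^2L)$ yields $\mathbb P(\|\mathbf Wv\|\le2\epsilon\sqrt n)\le(4\epsilon)^{n/L}$. Set $\epsilon=e^{-2\eta}/(48B)$. The union of these events over an $(\epsilon/B)$-net has probability at most

$$(3B/\epsilon)^K(4\epsilon)^{n/L}\le(48B\epsilon)^{n/(2L)}\le e^{-x}.$$

Outside this union, and on the event in (a), $\|\mathbf Wv\|\ge\epsilon\sqrt n$ for every unit $v$. □

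**LEMMA A.3.** *Let $\mathcal E$ be the event on which*

$$\max_j\|\mathbf X_{\{j\}}\|^2\le n^2\Lambda,\qquad \max_i\big|\|\zeta_i\|^2/n-1\big|\le0.05,$$

*and $\|\mathbf Xv\|^2\ge n\kappa\|v\|^2/2$ for every $3k$-sparse $v$. Under B1, $\mathbb P(\mathcal E)\to1$.*

*Proof.* By (9), the displayed bounds fail with probability at most $3dp\,e^{-cn}\to0$. Take an $(n^2\Lambda)^{-1}$-net of the unit sphere on each support of size $\min(3k,dp)$. There are at most $e^{9k\ell}$ points in all. By B1, w.h.p. each of them satisfies $\|\mathbf Xv\|\ge\sqrt{n\kappa}$. The column bound gives $\|\mathbf X_b\|\le n^2\Lambda$ for $|b|\le3k$. Hence every $3k$-sparse unit vector satisfies $\|\mathbf Xv\|\ge\sqrt{n\kappa}-1\ge\sqrt{n\kappa/2}$. □

We also need an algebraic inequality. Suppose that $(\mathbf V,\mathbf W)$ has $N$ rows and $\|(\mathbf V,\mathbf W)'(\mathbf V,\mathbf W)/N-\mathbf I\|\le\delta\le1/2$. The Schur complement $\mathbf W'(\mathbf I-\mathbf P_{\mathbf V})\mathbf W$ is then at least $(N/2)\mathbf I$. Also $\|\mathbf W\|^2\le3N/2$ and $\|\mathbf W'\mathbf V\|\le N\delta$. It follows that

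$$\|(\mathbf P_{(\mathbf V,\mathbf W)}-\mathbf P_{\mathbf V})\zeta\|^2\le6\|\mathbf P_{\mathbf W}\zeta\|^2+\frac4N\|\mathbf W'\mathbf P_{\mathbf V}\zeta\|^2,\qquad \|\mathbf W'\mathbf P_{\mathbf V}\|^2\le2N\delta^2. \tag{10}$$

**LEMMA A.4.** *Assume B1. For all large $n$, all sets $a\subseteq b$ with $|b|\le3k$ and all $x\ge0$,*

$$\mathbb P\big(\mathcal E,\ \|(\mathbf P_b-\mathbf P_a)\zeta\|^2>C(|b\setminus a|+x+\Delta)\big)\le4e^{-x}.$$

*Proof.* Put $K=3k$ and $u=|b\setminus a|$. On $\mathcal E$, the eigenvalues of $\mathbf X_b'\mathbf X_b$ lie in $[n\kappa/2,Kn^2\Lambda]$. Lemma A.1 then gives $\|\mathbf P_b\zeta\|^2\le4Kh+4x$, except with probability $e^{-x}$. This settles the case $6Lk>n$.

Now let $2LK\le n$ and $\eta=L(K+x)/n$, so that

$$K\eta\le9\Delta+x. \tag{11}$$

Gram–Schmidt orthogonalization in the inner product $\mathbf C_X$ gives a deterministic invertible $\mathbf T$ with $\mathbf X_b\mathbf T=(\mathbf V,\mathbf W)$, where $\mathbf V$ has the same column space as $\mathbf X_a$ and $\mathbb E(\mathbf V,\mathbf W)'(\mathbf V,\mathbf W)=n\mathbf I$. This matrix is predictable and satisfies the hypotheses of Lemma A.2. Choose a universal $c_1\le1$ such that the bound in Lemma A.2(a) is at most $1/2$ whenever $\eta\le c_1$.

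If $\eta>c_1$, Lemmas A.1 and A.2(b) give, except with probability $4e^{-x}$,

$$\|\mathbf P_b\zeta\|^2\le CK(1+\eta)+4x\le CK\eta+4x.$$

The claim follows from (11).

If $\eta\le c_1$, then except with probability $4e^{-x}$ we have (10) with $\delta^2\le C\eta$, together with

$$\|\mathbf P_{\mathbf W}\zeta\|^2\le C(u+x),\qquad \|\mathbf P_{\mathbf V}\zeta\|^2\le C(K+x)$$

from Lemma A.1. Therefore $\|(\mathbf P_b-\mathbf P_a)\zeta\|^2\le C(u+x)+C\eta(K+x)$, and (11) again gives the claim. □

For a candidate $m\ne S$, write

$$J=S\setminus m,\qquad U=m\setminus S,\qquad j=|J|+|U|,\qquad b=m\cup S.$$

At most $(dp)^j$ candidates have a given $j$. Put $\mathrm{RSS}_m=\|(\mathbf I-\mathbf P_m)y\|^2$. The next lemma is deterministic. It holds with the same proof when the projections and $R_m$ are formed from $\mathbb X_m$.

**LEMMA A.5.** *Let $0\le6H\le\lambda$ and $j\lambda\le n/100$, and suppose that*

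(i) $\|(\mathbf P_b-\mathbf P_S)\zeta\|^2\vee\|(\mathbf P_b-\mathbf P_m)\zeta\|^2\le jH$;

(ii) $\|(\mathbf I-\mathbf P_m)\mathbf X\phi\|^2\ge24\sigma_0^2\lambda|J|$;

(iii) $R_S\le\mathrm{RSS}_S+\sigma_0^2H$ *and* $0.9\le(R_S+\beta)/(n\sigma_0^2)\le1.1$.

*Then, for large $n$,*

$$\Big(\frac n2+\alpha\Big)\log\frac{R_m+\beta}{R_S+\beta}\ge3\lambda|J|-\frac{\lambda j}2.$$

*Proof.* We have

$$\mathrm{RSS}_m-\mathrm{RSS}_S=\|(\mathbf I-\mathbf P_m)\mathbf X\phi+(\mathbf P_b-\mathbf P_m)\xi\|^2-\|(\mathbf P_b-\mathbf P_S)\xi\|^2.$$

Since $\|v+w\|^2\ge\|v\|^2/2-\|w\|^2$ and $R_m\ge\mathrm{RSS}_m$, we obtain $R_m-R_S\ge\sigma_0^2z$, where $z=12\lambda|J|-\lambda j/2$. Because $|z|\le0.12n$, (iii) shows that

$$(n/2+\alpha)\log\{1+\sigma_0^2z/(R_S+\beta)\}=\vartheta z$$

for some $\vartheta\in[1/4,1]$. Finally, $\vartheta z\ge3\lambda|J|-\lambda j/2$. □

### A.1. Proof of Proposition 2.1

Write $\nu_0=\lambda_{\min}(\boldsymbol\Sigma)$ and fix a unit vector $v$.

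(a) Given $\mathcal F_{t-1}$, the variable $v'X^t$ is normal with variance at least $\nu_0$. So the conditional mean of $\exp\{-(v'X^t)^2/\nu_0\}$ is at most $3^{-1/2}$. Hence

$$\mathbb P(\|\mathbf Xv\|^2\le n\nu_0/8)\le e^{n/8}3^{-(n-1)/2}\le e^{-n/8}.$$

(b) Let $\mathbf x=(X^1,\dots,X^n)$. Up to a function of the initial values, the errors are the image of $\mathbf x$ under a block Toeplitz matrix of norm at most $\sqrt\mu$. Thus $\operatorname{Cov}(\mathbf x)\succeq(\nu_0/\mu)\mathbf I$.

The last $n-d$ entries of $\mathbf Xv$ equal $\mathbf F\mathbf x$, where $\mathbf F$ has unit rows. Splitting $v$ into its lag blocks $v_l$ gives $\|\mathbf F\|\le\sum_l\|v_l\|\le\sqrt d$. By monotonicity of eigenvalues, $\|\mathbf Xv\|^2$ stochastically dominates $(\nu_0/\mu)Q$, where $Q$ is as in (9) with $\mathbb EQ=n-d\ge n/2$ and $\bar w=d$. Apply the lower tail bound.

(c) Apply (9) to $Q=\|\mathbf Xv\|^2$, for which $\mathbb EQ=nv'\mathbf C_Xv$ and $\bar w=Lv'\mathbf C_Xv$. □

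### A.2. Proof of Theorem 4.1 and Corollary 4.2

Take $C_0\ge10$. Then $dpq_1\le1/2$, and B3 gives

$$\pi(m)/\pi(S)\le2e^{-\lambda(|m|-|S|)}. \tag{12}$$

On $\mathcal E$, adding one column multiplies $D_m$ by a factor between $1$ and $1+\tau^2n^2\Lambda\le e^{3h}$.

*Models with $|m|>2k$.* Let $F_i(m)$ be the $i$th pseudo-likelihood factor integrated over the prior of $(\theta_i,\sigma_i^2)$ given $m$, divided by its value at the true parameters. For fixed $(\theta_i,\sigma_i^2)$, the ratio is a product of factors with conditional mean one. Thus $\mathbb EF_i(m)=1$ for any $\boldsymbol\Sigma$. Since $\sum_m(dp)^{-|m|}\le e$, with probability at least $1-e/n$,

$$\sum_i\sum_m(dp)^{-|m|}F_i(m)\le np\le e^\ell. \tag{13}$$

To bound $F_i(S)$ from below, restrict $\sigma^2$ to $[\sigma_0^2,(1+1/n)\sigma_0^2]$. By B2, this interval has prior mass at least a fixed multiple of $1/n$. Since $R_S\le\|\xi\|^2+\bar\phi^2/\tau^2$, on this interval the integral over $\theta$ is

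$$\Big(\frac{\sigma_0}\sigma\Big)^nD_S^{-1/2}\exp\Big(\frac{\|\xi\|^2}{2\sigma_0^2}-\frac{R_S}{2\sigma^2}\Big)\ge D_S^{-1/2}\exp\Big(-\frac12-\frac{\bar\phi^2}{2\tau^2\underline\sigma^2}\Big).$$

On $\mathcal E$ we have $D_S\le e^{3kh}$, and so $F_i(S)\ge e^{-3kh}$. For $|m|>2k$ we have $|m|-|S|\ge|m|/2$. Hence (12) and (13) give

$$\sum_{|m|>2k}\frac{\pi(m)F_i(m)}{\pi(S)F_i(S)}\le2e^{3kh+\ell}e^{-2k(\lambda/2-\ell)}\le e^{-3\ell}. \tag{14}$$

*Models with $|m|\le2k$.* For each $i$ and each such $m\ne S$, apply Lemma A.4 to the pairs $(S,b)$ and $(m,b)$ with $x=2j\ell$. The exceptional probabilities sum to at most

$$8p\sum_{j\ge1}(dp)^je^{-2j\ell}\le16/n^2.$$

So w.h.p. condition (i) of Lemma A.5 holds for all of them, with $H=C(\ell+\Delta)$. For large $C_0$, B3 gives $6H\le\lambda$ and $j\lambda\le3k\lambda\le n/100$.

On $\mathcal E$ we have $\|(\mathbf I-\mathbf P_m)\mathbf X\phi\|^2\ge n\kappa s^2|J|/2$, so B4 gives (ii).

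On $\mathcal E$, the least squares coefficient on $S$ has norm at most $\bar\phi+\|\xi\|\sqrt{2/(n\kappa)}=O(1)$. Thus $\mathrm{RSS}_S\le R_S\le\mathrm{RSS}_S+O(1)$, uniformly in $i$. Lemma A.4 with the pair $(\emptyset,S)$ and $x=\ell$ gives, w.h.p. for all $i$,

$$\|\mathbf P_S\zeta\|^2\le C(k+\ell+\Delta)=o(n).$$

Together with the bound on $\|\zeta\|^2$ in $\mathcal E$, this proves (iii).

By (7), (12) and Lemma A.5, the log posterior ratio of $m$ to $S$ is at most

$$\log2+\lambda(|J|-|U|)+\tfrac32h|J|-3\lambda|J|+\lambda j/2\le\log2-\lambda j/2.$$

These ratios therefore sum to at most $2\sum_{j\ge1}(dp)^je^{-\lambda j/2}\le e^{-3\ell}$. Adding (14) and summing over $i$ gives

$$\pi_{\rm pseudo}(\mathcal G\ne\mathcal G_0\mid\mathcal Y)\le2pe^{-3\ell}\le1/(ndp).\qquad\square$$

For Corollary 4.2, take $k=\max_i|S_i|$. The eigenvalue bounds imply that $\Lambda$ is bounded and that $\lambda_{\min}(\mathbf C_X)\|\phi_i\|^2\le\operatorname{Var}(X_i^t)\le\Lambda$. So B2 holds and $ks^2=O(1)$. Multiplying the signal condition in (3) by $k$ gives

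$$\mathcal B_n^2k^2\log dp+k\log n=o(n).$$

By (5), it follows that $Lk=o(\sqrt n)$, $\Delta\to0$ and $Lk\ell=o(n)$. Proposition 2.1(c) gives B1. Finally, $\ell\sim\log(ndp)$ and $\lambda\sim4C_0\log(ndp)=o(ns^2)$, which give B3 and B4. □

### A.3. Proof of Theorem 4.3 and Corollary 4.4

Both feedback constructions contain an equation of the form

$$y=s\mathbf V\mathbf 1+e,\qquad e=sz+\xi, \tag{15}$$

where $\mathbf V,z,\xi$ are independent and $z,\xi\sim\mathcal N_n(0,\mathbf I)$. Its true regressors are $\mathbf X_S=(\mathbf V,z)$. The competitor is $\mathbf X_m=(\mathbf V,w)$, where $w$ is another column of $\mathbf X$. Put $\mathbf Q=\mathbf I-\mathbf P_{\mathbf V}$.

**LEMMA A.6.** *Let $\Lambda\le n^3$ and $ks^2\le1$, and let $\Psi\ge\max(12ns^2,25\log n)$ be deterministic. Suppose that w.h.p. there is a $\theta$ with $\|\theta\|\le C$ and $\|e-\mathbf X_m\theta\|^2\le\|\mathbf Qe\|^2-\Psi$. Then $\pi_{\rm pseudo}(\mathcal G_0\mid\mathcal Y)\to0$ in probability for every size-based prior.*

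*Proof.* The hypothesis gives $R_m\le\|\mathbf Qe\|^2-\Psi+O(1)$ w.h.p. Since $z'\mathbf Q\xi/\|\mathbf Qz\|$ is standard normal,

$$R_S\ge\mathrm{RSS}_S=\|\mathbf Qe\|^2-\frac{(z'\mathbf Qe)^2}{z'\mathbf Qz}\ge\|\mathbf Qe\|^2-3ns^2-O_{\mathbb P}(1).$$

Thus $R_S-R_m\ge\Psi/2$ w.h.p. Also, w.h.p., $R_S+\beta\le2n$ and $D_m/D_S\le1+\tau^2\|w\|^2\le n^6$. Replacing $S$ by $m$ leaves the prior mass unchanged. By (7), it multiplies the posterior mass by at least $\exp(\Psi/8-3\log n)\to\infty$. □

*Proof of (a).* Put $\Delta_*=\min(\bar Lk^2/n,k)$, and let $C_1\ge1$ be a universal constant chosen in Step 3. It is enough to treat separately the indices $n$ with $\Delta_*\le C_1\log p$ and those with $\Delta_*>C_1\log p$.

*Step 1: The case $\Delta_*\le C_1\log p$.* For small $c_0$ we have $ns^2\le\frac12\log p$, and hence $s\to0$. We use a standard second moment argument.

For $2\le j\le p$, let $\mathbb P_j$ be the stationary VAR(1) with $\boldsymbol\Sigma=\mathbf I$ whose only nonzero coefficient is $(\mathbf A_1)_{1j}=s$. It is 1-dependent, so $L\le3$, and it belongs to the class. Adjoin $X_2^{-1},\dots,X_p^{-1}$ to the data. The density of $\mathbb P_j$ relative to the white noise law $\mathbb P_*$ is then

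$$F_j=\prod_{t=0}^n\exp\{sX_j^{t-1}X_1^t-s^2(X_j^{t-1})^2/2\},$$

and $\mathbb E_*F_j^2=(1-2s^2)^{-(n+1)/2}\le p^{1/2+o(1)}$.

Let $\psi_j$ be the mass that any data-dependent distribution on graphs gives to the $j$th graph. Since $\sum_j\psi_j^2\le1$, the Cauchy–Schwarz inequality yields

$$\frac1{p-1}\sum_j\mathbb E_j\psi_j\le\Big(\frac{\mathbb E_*F_2^2}{p-1}\Big)^{1/2}\to0.$$

Choose the $j$ that minimizes $\mathbb E_j\psi_j$.

*Step 2: Construction for $\Delta_*>C_1\log p$.* Now $k\ge\Delta_*\to\infty$. Put

$$\nu=k-2,\qquad T=\min(\bar L,n/k)/3,\qquad \rho=1-1/T.$$

Then $T\ge L_0/3$, $T=o(n)$ and $Tk^2/n=\Delta_*/3$. Take $L_0$ large enough that $\rho^2\ge1/2$. Consider the stationary solution of

$$\begin{aligned}
v_j^t&=\rho v_j^{t-1}+\varepsilon_j^t\quad(1\le j\le\nu),\qquad z^t=\varepsilon_z^t,\\
y^t&=s\textstyle\sum_jv_j^{t-1}+sz^{t-1}+\varepsilon_y^t,\\
w^t&=\rho w^{t-1}+y^{t-1}-(s/\rho)\textstyle\sum_jv_j^{t-1}+\varepsilon_w^t,
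\end{aligned}$$

with independent standard normal errors. All remaining coordinates are white noise.

The transition matrix is triangular and stable. Its off-diagonal part has Frobenius norm at most 2, so $\mu\le16$. Each row has at most $k$ nonzero entries, all at least $s$ in absolute value. Back substitution through the three levels $(v,z)$, $y$, $w$ gives $\mu_{\min}^{-1/2}\le T+2T^2+4T^3$. Since also $\mathbf I\preceq\mathbf C_X\preceq\mu_{\min}^{-1}\mathbf I$, Theorem 5.1 applies to this process for fixed $\bar L$, as claimed in Section 5.

Put $e^t=sz^{t-1}+\varepsilon_y^t$. Substitution gives

$$w^t=\rho w^{t-1}+e^{t-1}+\tilde\varepsilon^t,\qquad \tilde\varepsilon^t=\varepsilon_w^t-(s/\rho)\textstyle\sum_j\varepsilon_j^{t-1}. \tag{16}$$

The $e^t$ are i.i.d. $\mathcal N(0,1+s^2)$ and independent of the processes $v$ and $\tilde\varepsilon$. So $w$ is an AR(1) process with innovation variance at most 5, and $\Lambda\le5T$.

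For any linear combination $x^t$ of the coordinates, $x^t-\rho x^{t-1}$ depends only on $\varepsilon^t,\varepsilon^{t-1},\varepsilon^{t-2}$. The autocovariances of $x^t$ therefore satisfy $\gamma(l)=\rho\gamma(l-1)$ for $l\ge3$, so that $\sum_{l\in\mathbb Z}|\gamma(l)|\le(3+2T)\gamma(0)$. Hence $L\le3T\le\bar L$, and the process belongs to the class.

*Step 3: The gain from the false regressor.* The equation for $y$ has the form (15), with $\mathbf V,z,w$ the lag-one columns. By (16), $w=\mathbf Be+w_0$, where

$$\mathbf B_{tu}=\rho^{t-u-2}1_{\{t-u\ge2\}}$$

and $e=(e^1,\dots,e^n)$ is independent of $(\mathbf V,w_0)$. We have $\operatorname{tr}\mathbf B=0$, $\|\mathbf B\|_F^2\le nT$ and $\mathbb E\|w_0\|^2\le5nT$. Computing the mean and variance given $(\mathbf V,w_0)$ yields

$$w'\mathbf Qe=-(1+s^2)\operatorname{tr}(\mathbf B\mathbf P_{\mathbf V})+O_{\mathbb P}(\sqrt{nT}). \tag{17}$$

Let $\boldsymbol\Omega_{tu}=\rho^{|t-u|}$. Then $\|\boldsymbol\Omega\|\le2T$, and

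$$\operatorname{tr}\boldsymbol\Omega^2\ge\frac n2\sum_{0\le l\le T}\rho^{2l}\ge\frac{nT}{32}.$$

The columns of $\bar{\mathbf V}=\sqrt{1-\rho^2}\,\mathbf V$ are i.i.d. $\mathcal N(0,\boldsymbol\Omega)$. Since $Tk\le n$, Lemma A.2(a) with $x=k$ gives $\|\bar{\mathbf V}\|^2\le Cn$ w.h.p.

Next, $\operatorname{tr}(\bar{\mathbf V}'\boldsymbol\Omega\bar{\mathbf V})$ is a sum of $\nu$ independent quadratic forms, each with mean $\operatorname{tr}\boldsymbol\Omega^2$ and variance at most twice its squared mean. By Chebyshev's inequality it exceeds $\nu nT/64$ w.h.p. Consequently, w.h.p.,

$$\operatorname{tr}(\boldsymbol\Omega\mathbf P_{\mathbf V})\ge\frac{\operatorname{tr}(\bar{\mathbf V}'\boldsymbol\Omega\bar{\mathbf V})}{\|\bar{\mathbf V}\|^2}\ge c\nu T.$$

The matrix $\rho^2(\mathbf B+\mathbf B')$ is $\boldsymbol\Omega$ with its three central diagonals removed, so it is at least $\boldsymbol\Omega-3\mathbf I$. For large $L_0$ it follows that $\operatorname{tr}(\mathbf B\mathbf P_{\mathbf V})\ge c\nu T$ w.h.p.

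Because $\nu^2T/n\to\infty$, the trace dominates the remainder in (17). By (9), $\|w\|^2\le10nT$ w.h.p. Thus, for a universal $c_2>0$,

$$\|\mathbf Qe\|^2-\|(\mathbf I-\mathbf P_m)e\|^2=\frac{(w'\mathbf Qe)^2}{w'\mathbf Qw}\ge c_2\Delta_*\qquad\text{w.h.p.}$$

By Proposition 2.1(a) and Lemma A.3, the least squares coefficient of $e$ on $\mathbf X_m$ has norm at most $C$ w.h.p. Take $C_1\ge25/c_2$ and $c_0\le c_2/24$. Since $ns^2\le2c_0\Delta_*$, Lemma A.6 applies with $\Psi=c_2\Delta_*$. □

*Proof of (b).* Put $T=n/(d\log n)$, which tends to infinity, and $\rho=1+1/T$. Consider

$$\begin{aligned}
v_j^t&=\rho v_j^{t-d}+\varepsilon_j^t\quad(1\le j\le2d),\qquad z^t=\varepsilon_z^t,\\
y^t&=s\textstyle\sum_jv_j^{t-d+1}+sz^{t-1}+\varepsilon_y^t,\\
w^t&=\rho w^{t-d}+y^{t-1}-s\textstyle\sum_jv_j^{t-d}+\varepsilon_w^t,
\end{aligned}$$

with the other coordinates white noise. All initial values are zero, except for independent $z^0\sim\mathcal N(0,1)$ and $y^0\sim\mathcal N(0,1+s^2)$. Define $e^t$ as before for $t\ge1$, and put $e^0=y^0$. Then

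$$w^t=\rho w^{t-d}+e^{t-1}+\varepsilon_w^t.$$

We have $\sqrt\mu\le1+\rho+\sqrt3\le4$. Also $\rho^{n/d}\le n$, so $\Lambda\le CTn^2\le n^3$. Each equation has at most $2d+2\le k$ active coefficients. Hence the process belongs to the class. Equation (15) holds with $\mathbf V$ the columns of $v$ at lag $d-1$, and we take $w$ at the same lag.

Continue the errors beyond time $n$. For $t\ge1-d$, define

$$\tilde v_j^t=-\sum_{l\ge1}\rho^{-l}\varepsilon_j^{t+ld},\qquad \tilde w^t=-\sum_{l\ge1}\rho^{-l}\big(e^{t+ld-1}+\varepsilon_w^{t+ld}\big).$$

These $2d+1$ independent stationary processes satisfy the same recursions as $v_j$ and $w$. Their variances are $\varsigma^2$ and $(2+s^2)\varsigma^2$, respectively, where $\varsigma^2=(\rho^2-1)^{-1}\le T/2$. The autocorrelations of each are nonnegative and sum to $2T+1$.

The $d\times2d$ matrix $(\tilde v_j^t)_{1-d\le t\le0}$ has i.i.d. $\mathcal N(0,\varsigma^2)$ entries. Its smallest singular value is at least $\varsigma(\sqrt{2d}-\sqrt d-x)$ with probability at least $1-2e^{-x^2/2}$ (Vershynin (2012), Corollary 5.35). It is therefore at least $0.3\varsigma\sqrt d$ w.h.p. The vector $(\tilde w^t)_{1-d\le t\le0}$ has norm at most $2\varsigma\sqrt d$ w.h.p. So w.h.p. there is a $\gamma\in\mathbb R^{2d}$ with $\|\gamma\|\le7$ and $\tilde w^t=\gamma'\tilde v^t$ for $1-d\le t\le0$.

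The sequences $w^t-\gamma'v^t$ and $\tilde w^t-\gamma'\tilde v^t$ now obey the same recursion and both start at zero. They coincide, and in terms of the columns at lag $d-1$,

$$f:=w-\mathbf V\gamma=\tilde w-\tilde{\mathbf V}\gamma.$$

Since $Td=o(n)$, Lemma A.2(a) with $x=d$, applied to the standardized columns of $(\tilde{\mathbf V},\tilde w)$, gives $\|f\|^2\le C_2nT$ w.h.p., with $C_2$ universal.

The $t$th entry of the column $\tilde w$ contains $e^t$ with coefficient $-1/\rho$. Thus $\tilde w'e$ has mean $-n(1+s^2)/\rho$. Its variance is at most $2(1+s^2)\mathbb E\|\tilde w\|^2=o(n^2)$. By independence, $\mathbb E\|\tilde{\mathbf V}'e\|^2\le CdnT=o(n^2)$. Hence $f'e\le-n/2$ w.h.p., and then

$$\Big\|e+\frac f{2C_2T}\Big\|^2\le\|e\|^2-\frac n{4C_2T}=\|e\|^2-\frac{d\log n}{4C_2}.$$

Finally, $\|e\|^2-\|\mathbf Qe\|^2=O_{\mathbb P}(d)$, because $e$ is independent of $\mathbf V$. For small $c_0$, Lemma A.6 applies with $\Psi=d\log n/(8C_2)$. □

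For Corollary 4.4, necessity is part (a). For sufficiency, every process in the class is $(1/8,8)$-excited and has $\|\phi_i\|\le4$, $\ell\le5\log p$ and $\Delta\le\bar Lk^2/n$. Take $q_1=q_2$ with $\lambda=5C_0ns_*^2$. If $ns^2\ge384\lambda$, then B4 holds, and $k\lambda\le n/384$ gives B3. Theorem 4.1 applies along every sequence in the class, which proves uniform consistency. □

### A.4. Proof of Theorem 5.1

In this proof, $\mathbf P_m$, $D_m$ and $R_m$ are formed from $\mathbb X_m$. Constants denoted $C'$ may depend on $\mu_0,\kappa,\bar\kappa,\tau$. As in the proof of Corollary 4.2, B2 holds and $\ell\sim\log(ndp)$.

*Step 1: Near independence within a class.* We may assume $\mu_0<1$. By Parseval's identity, $V(v)=\sum_{l\ge0}\|\tilde{\mathbf A}^lv\|^2$ is at most $\|v\|^2/\mu_0$. Thus

$$V(\tilde{\mathbf A}v)=V(v)-\|v\|^2\le(1-\mu_0)V(v),$$

and $\|\tilde{\mathbf A}^l\|^2\le(1-\mu_0)^l/\mu_0$. Choose $K_1$ so that

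$$\|\mathbf C_X^{-1/2}\tilde{\mathbf A}^l\mathbf C_X^{1/2}\|\le n^{-3}\qquad\text{for all }l\ge g-1. \tag{18}$$

Fix an equation and sets $a\subseteq b$ with $|b|\le K:=2M$, and put $u=|b\setminus a|$. Form $(\mathbf V,\mathbf W)=\mathbf X_b\mathbf T$ as in Lemma A.4. A subscript $r$ will denote restriction to the $n_r\in[n/(2g),2n/g]$ rows in $I_r$.

Each row of $(\mathbf V,\mathbf W,\zeta)$ is standard normal, and row $t$ is $\mathcal F_t$-measurable. For $t'\ge t+g$,

$$\mathbb E(\zeta_{t'}\mid\mathcal F_t)=0,\qquad \mathbb E(Z^{t'}\mid\mathcal F_t)=\tilde{\mathbf A}^{t'-t-1}Z^{t+1}.$$

By (18), the cross-covariance of rows $t$ and $t'$ has norm at most $n^{-3}$. The $N\le n^2$ entries of $(\mathbf V_r,\mathbf W_r,\zeta_r)$ therefore have a covariance matrix within $\epsilon=n^{-2}$ of the identity in norm. Their joint density is at most

$$\{(1+\epsilon)/(1-\epsilon)\}^{N/2}\le3$$

times the density of i.i.d. $\mathcal N(0,1+\epsilon)$ variables.

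*Step 2: The increment bound.* Let $0\le x\le2K\ell$ and $\delta=C\sqrt{g(K+x)/n}$. The condition on $M$ gives $g\delta^2\to0$, uniformly in $x$. Under the i.i.d. law, apply Lemma A.2(a), and then apply (9) conditionally on $(\mathbf V_r,\mathbf W_r)$, using the second inequality in (10). Except with probability $3e^{-x}$,

$$\Big\|\frac{(\mathbf V_r,\mathbf W_r)'(\mathbf V_r,\mathbf W_r)}{n_r}-\mathbf I\Big\|\le\delta,\qquad \|\mathbf W_r'\mathbf P_{\mathbf V_r}\zeta_r\|^2\le Cn_r\delta^2(u+x). \tag{19}$$

By Step 1, under the true law (19) holds for all $r$ except with probability $9ge^{-x}$.

The classes are dependent, so we combine them through Lemma A.1. The $n\times gu$ interleaved version of $\mathbf W$ is predictable. On (19), its Gram matrix has eigenvalues in $[n/(4g),3n/g]$. Except with a further probability $e^{-x}$, we therefore have $\sum_r\|\mathbf P_{\mathbf W_r}\zeta_r\|^2\le C(gu+x)$. Summing (10) over $r$ gives

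$$\|(\mathbf P_b-\mathbf P_a)\zeta\|^2\le C(gu+x)+Cg\delta^2(u+x)\le C(gu+x), \tag{20}$$

except with probability $10ge^{-x}$. On the same event,

$$\frac{\kappa n}{4g}\mathbf I\preceq\mathbb X_b'\mathbb X_b\preceq\frac{3\bar\kappa n}g\mathbf I. \tag{21}$$

*Step 3: Posterior ratios.* For each equation and each $m\ne S$ with $|m|<M$, apply Step 2 to $(S,b)$ and $(m,b)$ with $x=2j\ell$. Apply it also to $(\emptyset,S)$ with $x=\ell$. The total exceptional probability is $O(g/n)$, and we work outside this event.

By (21), the least squares coefficient on $\mathbb X_S$ has squared norm at most $C'g$ w.h.p., uniformly over the equations. By (20), $\|\mathbf P_S\zeta\|^2=o(n)$. So conditions (i) and (iii) of Lemma A.5 hold with $H=C'(g+\ell)$.

The true coefficient vector for $\mathbb X_S$ consists of $g$ copies of the nonzero part of $\phi$. Hence (21) gives

$$\|(\mathbf I-\mathbf P_m)\mathbf X\phi\|^2\ge\kappa ns^2|J|/4,$$

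and (ii) holds for $K_3=96\bar\kappa K_2/\kappa$. Also $j\lambda\le K\lambda=o(n)$, and $6H\le\lambda$ for large $K_2$.

By (21), adding one column of $\mathbb X_b$ to any set of its other columns multiplies the determinant by a number within a fixed factor of $\tau^2n/g$. Therefore

$$\frac12\log\frac{D_S}{D_m}\le\frac g2(|J|-|U|)\log\frac{\tau^2n}g+C'gj.$$

The first term cancels against the prior (8). By Lemma A.5, the log posterior ratio of $m$ to $S$ is at most

$$\lambda(|J|-|U|)+C'gj-3\lambda|J|+\lambda j/2\le-5j\ell$$

for large $K_2$. Summing over $m$ and over the equations, as in Section A.2, completes the proof. □
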